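# The Frequency Principle Prevents Overfitting Beyond the Kernel Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frequency principle (F-Principle) says that neural networks (NNs) fit low frequencies first. Zhang, Luo, Ma and Xu used it to explain the absence of overfitting when training is linear, and proposed that the explanation survives when features are learned. We prove this for a quantitative form of the F-Principle. For any NN with a linear output layer and any low-frequency target, a lower bound on the dissipation rates bounds the length of the whole gradient flow by $O(\log n)$, where $n$ is the sample size. For general dynamics with the same rates, the conclusion is false. We then derive the F-Principle in two feature-learning settings. For wide two-layer tanh NNs in the mean-field scaling, with initial weights of tail index $p<1$, unregularized gradient flow fits every square-integrable target to any given accuracy. For small $p$ it interpolates a low-frequency target with test error $n^{-1+O(p)}$. Wide ReLU NNs of any depth also interpolate without overfitting if a fixed fraction of their neurons learn slowly.

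---

NNs are routinely trained with far more parameters than data. In supervised learning, one observes a target $f^*$ at points $S=\{x_i\}_{i=1}^n$ and fits a model
$$
f_\theta(x)=a\cdot z(x;\vartheta),\qquad \theta=(a,\vartheta), \tag{1}
$$
where $z$ is the last hidden layer and $\vartheta$ collects the hidden parameters. Training often continues, without any penalty, until the data are interpolated. Why the result predicts well is a question that goes back to Breiman [1,2]. It is well understood in the kernel regime, where the tangent kernel hardly changes [3–5]. Much less is known when features are learned. In the mean-field scaling [6], the limit of the flow is optimal if it exists [7], and rates are known near a minimizer [8]. Convergence together with feature learning has been proved for NNs with a frozen first layer [9] or unequal node scalings [10]. The standard argument behind such results bounds the distance traveled by $O(\lambda^{-1/2})$, where $\lambda=O(1/n)$ is the smallest eigenvalue of the normalized Gram matrix [11]. This is too large for a test-error bound. For classification, perceptron-type arguments reach beyond the kernel regime [12], but they use the sign of the residual.

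A macroscopic approach starts from the F-Principle [13,14]. In the linear frequency principle (LFP) model of Zhang, Luo, Ma and Xu [15,16], frequency $\xi$ relaxes at a fixed rate $\gamma(\xi)$. The limit then minimizes the FP-energy $E_\gamma(h)=\int\gamma^{-1}|\hat h|^2$ among all interpolants. Hence $E_\gamma(h_\infty)\le E_\gamma(f^*)$, and a generalization bound follows. Ref. [15] further asserts that this mechanism applies to general NNs, for which the linear theory fails. Its argument does not extend to them, since the variational principle is lost once the rates depend on time. Estimates of the F-Principle for nonlinear training [17,18] concern the spectrum of the loss and do not bound the test error.

In this letter, we replace the LFP equation by an inequality and show that it controls the entire training trajectory of any NN of the form (1) (Theorem 1). This recovers the energy bound of Ref. [15] up to a logarithm. We then prove the inequality for two-layer mean-field NNs (Theorem 2) and for deep ReLU NNs (Theorem 3). To our knowledge, these are the first *a priori* bounds for unregularized square-loss training in these scalings that hold at infinite time for a nonparametric class of targets.

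***F-Principle inequality.*** Let $\rho$ be the training measure. It is usually the empirical measure of $S$, but it may be any probability measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\rho)$, and $|\cdot|$ for the Euclidean norm. Put $u=f_\theta-f^*$ and $R=\frac12\|u\|^2$. We use only two properties of the gradient flow $\dot\theta=-\nabla R$:
$$
\dot a=-\langle u,z\rangle,\qquad \dot R=-|\dot\theta|^2 . \tag{2}
$$
For ReLU NNs and finite $S$, gradient flow means any solution of the Clarke differential inclusion. The identities (2) then hold for almost every $t$ [19].

Let $K$ be a bounded positive definite kernel, with reproducing kernel norm $\|\cdot\|_K$, and put
$$
\mathcal D(u)=\iint K(x,x')u(x)u(x')\,d\rho(x)\,d\rho(x').
$$
If $K$ has Fourier transform $\gamma$, then up to normalization $\|g\|_K^2=E_\gamma(g)$ and $\mathcal D(u)=\int\gamma|\widehat{u\rho}|^2$. The LFP model dissipates the loss at exactly the rate $\mathcal D(u)$. The reproducing property gives
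$$
|\langle u,g\rangle|\le\|g\|_K\,\mathcal D(u)^{1/2}. \tag{3}
$$
We say that the F-Principle holds at time $t$, with constants $\Gamma>0$ and $\eta\ge0$, if
$$
\mathcal D(u)^{1/2}\le\Gamma|\dot\theta|+\eta\|u\|. \tag{FP}
$$
In words, the loss falls at a rate at least comparable to the one in the LFP model, apart from modes whose rate is below $\eta^2$. The inequality holds with $\eta=0$ whenever the tangent kernel $K_t(x,x')=\nabla_\theta f(x)\cdot\nabla_\theta f(x')$ satisfies $K_t\succeq\Gamma^{-2}K$. It does not require $K_t$ to stay near $K_0$.

***Theory for nonlinear training.*** The following theorem takes the place of the variational principle.

**Theorem 1.** Let $Q,\varepsilon>0$, and let $g$ satisfy $\|g\|_K\le Q$ and $\|f^*-g\|+\eta Q\le\varepsilon$. Choose $\ell$ and $A>0$ with
$$
\ell\ge\max\Big\{1,\log\frac{\|u(0)\|}{2\varepsilon}\Big\},\qquad A^2\ge|a(0)|^2+\Gamma^2Q^2\ell .
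$$
Suppose that (FP) holds at almost every time at which $|\theta(t)-\theta(0)|\le5A\sqrt\ell$.

(a) The first time $T$ with $\|u\|\le2\varepsilon$ satisfies $T\le A^2/\varepsilon^2$. On $[0,T]$ we have $|a|\le A$, and the trajectory has length at most $2A\sqrt\ell$.

(b) Suppose also that $\mathcal D(v)\ge\lambda\|v\|^2$ for all $v\in L^2(\rho)$, that $\eta\le\sqrt\lambda/2$, and that $\varepsilon=Q\sqrt\lambda/2$. Then for all $t\ge0$,
$$
\|u(t)\|\le\|u(0)\|e^{-\lambda t/(4\Gamma^2)},\qquad |a(t)|\le3A,\qquad \int_0^\infty|\dot\theta|\le4A\sqrt\ell .
$$

*Proof.* Consider $t<T$ such that the length $D=\int_0^t|\dot\theta|$ is at most $5A\sqrt\ell$. Put $I=\int_0^t\|u\|^2$. Since $f_\theta$ is linear in $a$, Eq. (2) gives
$$
\tfrac12\tfrac{d}{dt}|a|^2=-\langle u,f_\theta\rangle=-\|u\|^2-\langle u,f^*\rangle. \tag{4}
$$
By (3), (FP) and $\|u\|\ge2\varepsilon$,
$$
|\langle u,f^*\rangle|\le\varepsilon\|u\|+\Gamma Q|\dot\theta|\le\tfrac12\|u\|^2+\Gamma Q|\dot\theta|.
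$$
Integrating (4), we obtain
$$
|a(t)|^2+I\le|a(0)|^2+2\Gamma QD. \tag{5}
$$
Eq. (2) also gives $|\dot\theta|^2/\|u\|^2=-\frac{d}{dt}\log\|u\|$. By the Cauchy–Schwarz inequality,
$$
D^2\le I\int_0^t\frac{|\dot\theta|^2}{\|u\|^2}=I\log\frac{\|u(0)\|}{\|u(t)\|}\le I\ell. \tag{6}
$$
Combining (5) and (6) yields
$$
|a(t)|^2+\big(\sqrt I-\Gamma Q\sqrt\ell\,\big)^2\le A^2 .
$$
Thus $|a|\le A$, $I\le4A^2$ and $D\le2A\sqrt\ell$. By continuity, the length cannot reach $5A\sqrt\ell$ before time $T$. Since $4\varepsilon^2t\le I$, part (a) follows.

In (b), as long as the length is at most $5A\sqrt\ell$, (FP) gives $|\dot\theta|\ge\sqrt\lambda\|u\|/(2\Gamma)$. With (2), this implies the exponential decay and
$$
|\dot\theta|\le-\frac{2\Gamma}{\sqrt\lambda}\frac{d}{dt}\|u\|.
$$
The length after time $T$ is therefore at most $4\Gamma\varepsilon/\sqrt\lambda=2\Gamma Q\le2A$. The total stays below $4A\sqrt\ell$, so these estimates hold for all time. ∎

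The identity (4) is familiar from the study of homogeneous NNs [20], and logarithmic path lengths are known for linear least squares [21]. The new step is the pair (5)–(6), which improves $\lambda^{-1/2}$ to $\log(1/\lambda)$ with no assumption on the hidden layers.

To pass to the test error, let $S$ be drawn i.i.d. from a distribution $\mu$, and write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. We use the following case of Theorem 1 of Ref. [22]. Let $\mathcal U$ be a class of functions bounded by $1$, whose Rademacher complexity on any $n$ points is at most $\sqrt{N/n}$. With probability at least $1-\delta$, for all $B>0$ and all $u\in B\,\mathcal U$,
$$
\|u\|_\mu^2\le2\|u\|^2+CB^2\,\frac{N\log^3n+\log(1/\delta)}{n}. \tag{7}
$$

**Corollary 1.** Let $K(x,x)\le1$, and let $\lambda>0$ be the smallest eigenvalue of $(K(x_i,x_j)/n)$. Suppose that $a(0)=0$ and $\Gamma^{-2}K\preceq K_t\preceq\Gamma'^2K$ at all times. Then for all $t$,
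$$
\|f_{\theta(t)}\|_K^2\le9(\Gamma\Gamma')^2\,\|f^*\|_K^2\,\log(e/\lambda). \tag{8}
$$
The bound (7) holds with $N=1$ and with $B^2$ equal to twice the right side of (8).

*Proof.* Apply Theorem 1(b) with $g=f^*$, $Q=\|f^*\|_K$ and $\ell=\log(e/\lambda)$. Since $z(x)\cdot z(x')\preceq K_t\preceq\Gamma'^2K$, we have $\|a\cdot z\|_K\le\Gamma'|a|$. This gives (8). Since $\Gamma\Gamma'\ge1$, we also get $\|u\|_K\le B$. The unit ball of $\|\cdot\|_K$ has $N=1$. ∎

For power-law rates and i.i.d. data with bounded density, $\log(1/\lambda)=O(\log n)$ (see Lemma 1). So the two positive predictions of Ref. [15], that NNs prefer low-frequency fits and that they generalize on low-frequency targets, hold for every architecture whose rates remain comparable to $\gamma$.

One might expect this to follow from the bounds on $K_t$ alone, irrespective of the structure (1). It does not.

**Proposition 1.** On the circle, take $\gamma(k)=(1+k^2)^{-1}$, $f^*\equiv1$ and $n$ equispaced points. For each $\epsilon>0$ there is $\kappa$ with the following property. For all large $n$ there are kernels $K\preceq K_t\preceq\kappa K$ such that the solution of
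$$
\partial_th=-\int K_t(\cdot,x')\,(h-f^*)(x')\,d\rho(x'),\qquad h(0)=0,
$$
converges to an interpolant with $\|h_\infty\|_K^2\ge n^{2-\epsilon}$ and mean squared error at least $n^{-\epsilon}$.

For an NN as in Corollary 1, the energy would be $O(\log n)$. The error would be $O(n^{-2}\log n)$, by the Poincaré inequality between neighboring points.

*Proof.* All inner products in this proof are those of $\|\cdot\|_K$. Let $\Sigma$ be the symmetric operator whose quadratic form is $\|u\|^2$. If $K_t(\cdot,x')=P_tK(\cdot,x')$ with $\mathrm{Id}\preceq P_t\preceq\kappa\,\mathrm{Id}$, the dynamics of $u=h-f^*$ is $\dot u=-P_t\Sigma u$.

For unit vectors $v,g$ with $\langle v,g\rangle_K\ge c>0$, the operator
$$
\mathrm{Id}-g\otimes g+\frac{v\otimes v}{\langle v,g\rangle_K}
$$
maps $g$ to $v$ and has spectrum in $[c^2/2,2/c]$. Hence, with $\kappa=4/c^3$, we can steer $u$ along any polygonal path whose direction has cosine at least $c$ with $-\Sigma u$.

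Fix $b\ge3$. Take unit eigenvectors $e,e'$ of $\Sigma$ with eigenvalues $\nu>0$ and $\nu'\le\nu/(2b^2)$. In these coordinates, consider the path
$$
(1,0)\to(\tfrac12,\tfrac b2)\to(0,\tfrac{b-1}2).
$$
On the first leg, the inner product of $(-1,b)$ with $-\Sigma u$ is at least $\nu/4$, and $\|\Sigma u\|_K\le2\nu$. So the cosine is at least $1/(16b)$. On the second leg it is at least $1/\sqrt2$. The path moves the residual from $e$ to $e'$ and multiplies it by $(b-1)/2$. It takes finite time if $\nu'>0$, and its end is approached as $t\to\infty$ if $\nu'=0$.

The nonzero eigenvalues of $\Sigma$ are
$$
\nu_j=\sum_{k\equiv j\ (\mathrm{mod}\ n)}(1+k^2)^{-1}\asymp(1+j^2)^{-1},\qquad 0\le j\le n/2 .
$$
The initial residual has a component of size $\nu_0^{-1/2}\ge\frac12$ along the eigenvector with $j=0$. The remainder is an even function in $\ker\Sigma$, which we leave fixed. Apply the path successively to $j=0,J,J^2,\dots\le n/2$, where $J=\lceil Cb\rceil$, and finally to $\sin(nx)\in\ker\Sigma$. If $b$ is large, the final odd component has norm $\Lambda\ge n^{1-\epsilon/3}$. Its mean square is $\Lambda^2/(1+n^2)$. ∎

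***F-Principle derived from a two-layer mean-field NN.*** From now on the inputs lie in the unit ball of $\mathbb R^d$. Let $\omega$ be uniform on the unit sphere, and let $c$ be independent and uniform on $[-2,2]$. With $\psi_0(y)=\operatorname{sign}y$ and $\psi_1(y)=\max(y,0)$, define
$$
K^{(k)}(x,x')=\mathbb E\,\psi_k(\omega\cdot x+c)\,\psi_k(\omega\cdot x'+c),\qquad k=0,1 .
$$
Up to a polynomial, $K^{(k)}$ is a multiple of $|x-x'|^{2k+1}$. These kernels therefore correspond to the two rates $|\xi|^{-(d+1)}$ and $|\xi|^{-(d+3)}$ of Ref. [15]. The norm $\|g\|_{K^{(k)}}$ is the smallest $(\mathbb Ev^2)^{1/2}$ over all representations $g(x)=\mathbb E[v(\omega,c)\psi_k(\omega\cdot x+c)]$. The next two lemmas are standard (compare Ref. [23]).

**Lemma 1.** We have $\|g\|_{K^{(k)}}\le C_d\|g\|_{H^{k+(d+1)/2}(\mathbb R^d)}$. If $\mu$ has a bounded density, then with probability at least $1-\delta$,
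$$
\mathcal D(v)\ge c_0\,n^{-1-(4k+2)/d}\,\|v\|^2\quad\text{for all }v,
$$
where $c_0\in(0,1]$ depends on $d,\mu,\delta$.

*Proof.* Fourier inversion in polar coordinates gives $g(x)=\mathbb E\,g_\omega(\omega\cdot x)$, where $\hat g_\omega(\tau)=C_d|\tau|^{d-1}\hat g(\tau\omega)$. By Plancherel's theorem,
$$
\mathbb E\|g_\omega\|_{H^{k+1}(\mathbb R)}^2\le C_d\|g\|^2_{H^{k+(d+1)/2}} .
$$
On $[-1,1]$, Taylor's formula writes $g_\omega$ as a polynomial of degree at most $k$ plus a superposition of the functions $\psi_k(\cdot+c)$, $|c|\le1$, with density proportional to $g_\omega^{(k+1)}(-c)$. The polynomial is represented using $c\in[1,2]$. This proves the first claim.

Let $q$ be the smallest distance between two data points. Interpolate $v$ by disjoint smooth bumps of radius $q/2$. By scaling, with Sobolev interpolation for fractional orders, the resulting function $g$ satisfies $\|g\|^2_{K^{(k)}}\le C_d\,nq^{-2k-1}\|v\|^2$. Now (3) gives $\mathcal D(v)\ge q^{2k+1}\|v\|^2/(C_dn)$. Finally, $\mathbb P(q\le y)\le Cn^2y^d$. ∎

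**Lemma 2.** Let $\Psi_j(x)=\psi_k(\omega_j\cdot x+c_j)$, $j\le M$, be independent draws, with $M\ge81/(\delta\eta^4)$. With probability at least $1-\delta$, for all $u$ and all functions $\varphi_j$ with $\frac1M\sum_j\|\varphi_j-\Psi_j\|^2\le\eta^2$,
$$
\mathcal D(u)^{1/2}\le\Big(\frac1M\sum_j\langle u,\varphi_j\rangle^2\Big)^{1/2}+2\eta\|u\|.
$$

*Proof.* Since $|\Psi_j|\le3$, the operator $\frac1M\sum_j\Psi_j\otimes\Psi_j$ on $L^2(\rho)$ differs from its mean by at most $81/M$ in expected squared Hilbert–Schmidt norm. By Markov's inequality, with probability at least $1-\delta$,
$$
\mathcal D(u)\le\frac1M\sum_j\langle u,\Psi_j\rangle^2+\eta^2\|u\|^2\quad\text{for all }u .
$$
The triangle inequality completes the proof. ∎

Consider the mean-field NN and its gradient flow,
$$
f(x)=\frac1m\sum_{j=1}^m\alpha_j\,\sigma(w_j\cdot x+b_j),\qquad \frac{d}{dt}(\alpha_j,w_j,b_j)=-m\nabla_{(\alpha_j,w_j,b_j)}R. \tag{9}
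$$
The activation is nondecreasing, has bounded first and second derivatives, and satisfies $|\sigma(y)-\operatorname{sign}y|\le C_\sigma/|y|$. An example is $\tanh$. In the variables $\theta=m^{-1/2}(\alpha,w,b)$, this is a model of the form (1) obeying (2).

We initialize with $|\alpha_j|\le1$ and with independent $(w_j,b_j)=r_j(\omega_j,c_j)$. This is the form used in Ref. [15]. The scale $r_j>0$ is independent of $(\omega_j,c_j)$, and we write $G(s)=\mathbb P(r_j\ge s)$. Throughout this part, $K=K^{(0)}$.

**Theorem 2.** There is a constant $C$, depending only on $\sigma$, with the following property. Let $Q\ge1$, $0<\eta\le\frac12$, $0<\delta<1$ and $\ell=\log(e/\eta)$. Suppose that $s$ and $\beta=G(s)$ satisfy
$$
s\,G(s)\ge CQ\ell\eta^{-3},\qquad m\ge\frac{C}{\beta\delta\eta^4}. \tag{10}
$$
For any $\rho$, the following hold with probability at least $1-\delta$ over the initialization.

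(a) If $\|f^*-g\|\le\eta Q$ for some $g$ with $\|g\|_K\le Q$, then $\|u(t)\|\le4\eta Q$ for all $t\ge\ell/(\beta\eta^2)$.

(b) If $\|f^*\|_K\le Q$ and $\mathcal D(v)\ge4\eta^2\|v\|^2$ for all $v$, then $\theta(t)$ converges, and for all $t\ge0$,
$$
\|u(t)\|\le2Qe^{-\beta\eta^2t/2},\qquad \frac1m\sum_j|\alpha_j(t)|\le6Q\sqrt{\ell/\beta}.
$$

*Proof.* Put
$$
\Gamma^2=2/\beta,\qquad A^2=3Q^2\ell/\beta,\qquad D=5A\sqrt\ell,\qquad \tau=\eta^2/32 .
$$
We show that (FP) holds at every $\theta$ with $|\theta-\theta(0)|\le D$.

Let $J=\{j:r_j\ge s\}$ and $M=|J|$. Given $J$, the pairs $(\omega_j,c_j)$ are i.i.d. The variables $\rho\{x:|\omega_j\cdot x+c_j|<\tau\}$ lie in $[0,1]$ and have mean at most $\tau/2$. By Chebyshev's inequality and (10), with probability at least $1-\delta$ we have
$$
M\ge\frac{\beta m}2,\qquad \frac1M\sum_{j\in J}\rho\{x:|\omega_j\cdot x+c_j|<\tau\}\le\tau,
$$
and the conclusion of Lemma 2 holds for the neurons in $J$, with $\eta/2$ in place of $\eta$.

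Let $\Delta_j$ be the displacement of $(w_j,b_j)$, so that $\sum_j|\Delta_j|^2\le mD^2$. The number of indices with $\sqrt2|\Delta_j|>s\tau/2$ is at most
$$
\frac{8mD^2}{(s\tau)^2}\le\frac{16MD^2}{\beta s^2\tau^2}.
$$
Take any other $j\in J$ and any $x$ with $|\omega_j\cdot x+c_j|\ge\tau$. The current preactivation $w_j\cdot x+b_j$ then has sign $\Psi_j(x)$ and modulus at least $s\tau/2$. With $\varphi_j(x)=\sigma(w_j\cdot x+b_j)$, it follows that
$$
\frac1M\sum_{j\in J}\|\varphi_j-\Psi_j\|^2\le4\tau+\frac{64D^2}{\beta s^2\tau^2}+\frac{4C_\sigma^2}{s^2\tau^2}\le\frac{\eta^2}4 .
$$
The last step uses $D^2/(\beta s^2)=75Q^2\ell^2/(sG(s))^2$ and (10). Since $|\dot a|^2=\frac1m\sum_j\langle u,\varphi_j\rangle^2$, Lemma 2 gives
$$
\mathcal D(u)^{1/2}\le\sqrt{m/M}\,|\dot a|+\eta\|u\|\le\Gamma|\dot\theta|+\eta\|u\|.
$$

We now apply Theorem 1, noting that $|a(0)|\le1$ and $|g|\le\|g\|_K$. For (a), take $\varepsilon=2\eta Q$ and use $\|u(0)\|\le3Q$. The loss does not increase after time $T$. For (b), take $g=f^*$, $\lambda=4\eta^2$ and $\varepsilon=\eta Q$, and use $\|u(0)\|\le2Q$ and $\frac1m\sum_j|\alpha_j|\le|a|$. ∎

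Condition (10) can be met for every $Q$ and $\eta$ as soon as $sG(s)$ is unbounded. Thus a single law of $r_j$ serves for all targets and all sample sizes. Below, $\tilde O$ hides logarithmic factors.

**Corollary 2.** Suppose that $G(s)\ge\kappa s^{-p}$ for $s\ge1$, where $\kappa>0$ and $0<p<1$.

(i) *Global convergence.* For every $\rho$, every $f^*\in L^2(\rho)$ and all $\varepsilon,\delta\in(0,1)$, there are $T$ and $m_0$ with the following property. For each $m\ge m_0$, with probability at least $1-\delta$, we have $\|u(t)\|\le\varepsilon$ for all $t\ge T$. If $\|f^*\|_K\le Q$, then $m_0$ is polynomial in $1/\varepsilon$ and $T=\tilde O(\varepsilon^{-(2+p)/(1-p)})$, with constants independent of $d$ and $\rho$.

(ii) *No overfitting.* Let $\|f^*\|_K\le Q$, let $\mu$ have a bounded density, and let $m$ exceed a fixed power of $n$. For large $n$, with probability at least $1-\delta$, the flow converges to an interpolant, and for all $t\in[0,\infty]$,
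$$
\|u(t)\|_\mu^2\le2\|u(t)\|^2+\tilde O\big(n^{-1+\zeta}\big),\qquad \zeta=\frac{3p(d+2)}{2d(1-p)}. \tag{11}
$$
We have $\zeta<1$ when $p<2d/(5d+6)$. If instead $G(s)\ge\kappa/\log(es)$ for $s\ge1$, the last term in (11) is $O(n^{-1}\log^5n)$.

*Proof.* We may assume $Q\ge1$. The choice $s=(CQ\ell\eta^{-3}/\kappa)^{1/(1-p)}$ satisfies (10), and it gives $1/\beta=\tilde O(\eta^{-3p/(1-p)})$.

For (i), smooth functions are dense in $L^2(\rho)$ and have finite norm by Lemma 1. Choose $g$ with $\|f^*-g\|\le\varepsilon/4$, and apply Theorem 2(a) with $\eta=\varepsilon/(4Q)$, where $Q\ge\|g\|_K$.

For (ii), Lemma 1 allows $4\eta^2=c_0n^{-1-2/d}$ in Theorem 2(b). Let $\mathcal U$ consist of the mixtures of functions $\operatorname{sign}(w\cdot x+b)$ under signed measures of total variation at most $1$. By the Vapnik–Chervonenkis bound for half-spaces [24], it has $N=O(d)$. Since $\sigma$ is monotone, every neuron lies in $\mathcal U$. Also $f^*\in Q\,\mathcal U$. Hence $u(t)\in7Q\sqrt{\ell/\beta}\;\mathcal U$ for all $t$, and (7) gives (11). For the logarithmic tail, take $s=n^5$, so that $\ell/\beta=O(\log^2n)$. ∎

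These statements lie outside the kernel regime. For example, let $\alpha_j(0)=0$ and put $\Phi(w,b)=\langle f^*,\sigma(w\cdot x+b)\rangle$. Expanding (9) at $t=0$ gives
$$
\Delta_j(t)=\tfrac12t^2\,(\Phi\nabla\Phi)\big(w_j(0),b_j(0)\big)+O(t^3),
$$
uniformly in $m$ and $n$. So neurons of moderate scale move by an amount that does not vanish as $m,n\to\infty$. The proof does not track them. It follows only the fraction $\beta$ of largest scale, and this fraction tends to zero as $n\to\infty$. The use of a nearly static group of neurons to secure convergence appears in Ref. [10], and neurons of large norm also play a role in Ref. [7]. Theorem 1 adds that the remaining neurons cannot spoil generalization, however long training lasts.

***F-Principle derived from a deep ReLU NN.*** In a deep NN, even a neuron with fixed weights computes a changing function, because its inputs are being learned. We show that (FP) can still be proved, without skip connections. Let
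$$
z^0=(x,1),\qquad z^l=m_l^{-1/2}\psi_1(W^lz^{l-1})\quad(1\le l\le L),\qquad f=a\cdot z^L. \tag{12}
$$
At initialization, $|a|\le1$, the rows of $W^1$ are independent copies of $(\omega,c)$, and the other matrices have independent standard Gaussian entries. The vector $a$ has learning rate $1$. Row $j$ of $W^l$ has learning rate $m_l\kappa_{lj}$, where $\kappa_{lj}\in(0,1]$ is chosen independently of the weights. For $\kappa_{lj}=1$ this is the feature-learning scaling of Ref. [25].

Call a neuron *slow* if $\kappa_{lj}\le n^{-10}$. For instance, log-uniform random rates, as proposed in Ref. [26], make about half of the neurons slow when drawn from $[n^{-20},1]$.

**Theorem 3.** Fix $d,L,Q$ and $\beta,\delta\in(0,1)$. Let $\|f^*\|_{K^{(1)}}\le Q$, and let $\mu$ have a bounded density. Suppose that at least a fraction $\beta$ of each layer is slow, that $m_1\ge n^{17}$, and that $m_l\ge n^9m_{l-1}$ for $l\ge2$. For large $n$, with probability at least $1-\delta$, every gradient flow trajectory converges to an interpolant. The function $f_{\theta(t)}$ has Lipschitz constant $O(\log^{L+1/2}n)$ at all times, and
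$$
\|u(\infty)\|_\mu^2=O\big(n^{-2/\max(d,2)}\log^{2L+2}n\big).
$$
The constants do not depend on the widths.

*Proof.* In the variables $a$ and $W^l_j/\sqrt{m_l\kappa_{lj}}$, the flow satisfies (2). Let $U_l$ be the initial matrix of slow rows in layer $l$, and let $M_l\ge\beta m_l$ be their number.

*Step 1: a random layer has an approximate linear left inverse.* With probability tending to one, for all $l\ge2$ we have $\|W^l(0)\|_{\rm op}\le2\sqrt{m_l}$, $\|U_l\|_{\rm op}\le2\sqrt{M_l}$, and
$$
\Big|\frac2{M_l}U_l^{\mathsf T}\psi_1(U_ly)-y\Big|\le n^{-4}|y|\quad\text{for all }y. \tag{13}
$$
The norm bounds are standard [24], and (13) is of the type used in Ref. [27]. To prove it, fix unit vectors $v,y$ and let $g$ be a Gaussian row. The variable $2(g\cdot v)\psi_1(g\cdot y)$ has mean $v\cdot y$ and bounded subexponential norm. By Bernstein's inequality, its average over the $M_l$ rows deviates by more than $n^{-4}/2$ with probability at most $2\exp(-M_ln^{-8}/C)$. When $\|U_l\|_{\rm op}\le2\sqrt{M_l}$, the deviation is $9$-Lipschitz in each of $v$ and $y$. A union bound over a net of $(Cn^4)^{2m_{l-1}}$ pairs now gives (13), because $M_ln^{-8}\ge\beta nm_{l-1}$.

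*Step 2: the first layer can be read from the last.* Suppose that $|\theta-\theta(0)|\le D=O(\log n)$. In Frobenius norm, $W^l$ has then moved by at most $D\sqrt{m_l}$, and its slow rows by at most $n^{-5}D\sqrt{m_l}$. Since $\|W^1(0)\|_{\rm op}\le3\sqrt{m_1}$, the map $x\mapsto z^l$ is $(3+D)^l$-Lipschitz, and $|z^l|\le\sqrt2(3+D)^l$.

For $l\ge2$, let $T_l$ apply the matrix $(2\sqrt{m_l}/M_l)U_l^{\mathsf T}$ to the slow coordinates of a vector in $\mathbb R^{m_l}$. Then $\|T_l\|_{\rm op}\le4/\sqrt\beta$, and (13) gives
$$
|T_lz^l-z^{l-1}|\le\big(n^{-4}+4Dn^{-5}/\sqrt\beta\,\big)|z^{l-1}|.
$$
Telescoping, we find $|T_2\cdots T_Lz^L-z^1|=\tilde O(n^{-4})$, uniformly in $x$. Since $\dot a=-\langle u,z^L\rangle$,
$$
|\langle u,z^1\rangle|\le(4/\sqrt\beta)^{L-1}|\dot a|+\tilde O(n^{-4})\|u\|. \tag{14}
$$

*Step 3: the F-Principle.* The slow neurons of the first layer satisfy
$$
\frac1{M_1}\sum_j\|\varphi_j-\Psi_j\|^2\le\frac{2D^2}{\beta n^{10}}\le n^{-8}.
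$$
Lemma 2, with $K=K^{(1)}$, therefore gives $\mathcal D(u)^{1/2}\le\beta^{-1/2}|\langle u,z^1\rangle|+2n^{-4}\|u\|$. Together with (14), this is (FP) with
$$
\Gamma=(4/\sqrt\beta)^L,\qquad \eta=\tilde O(n^{-4}).
$$
By Lemma 1 we may take $\lambda=c_0n^{-7}$, so $\eta\le\sqrt\lambda/2$ for large $n$. Since $\|u(0)\|=O(1)$, Theorem 1(b) can be used with $\ell=O(\log n)$ and $A=O(\sqrt{\log n})$. These do not depend on $D$, so the choice $D=5A\sqrt\ell$ is consistent with Step 2. The flow thus converges to an interpolant, and $f_{\theta(t)}$ has Lipschitz constant at most $3A(3+D)^L$.

*Step 4: the test error.* The target is $Q$-Lipschitz and $u(\infty)$ vanishes on $S$. Hence
$$
|u(\infty)(x)|\le O(\log^{L+1/2}n)\operatorname{dist}(x,S).
$$
Partition the ball into $O(y^{-d})$ cells of diameter $y$. For $x\sim\mu$, this shows that $\mathbb P(\operatorname{dist}(x,S)>y)\le Cy^{-d}/n$. Integrating gives $\mathbb E\operatorname{dist}(x,S)^2=O(n^{-2/\max(d,2)}\log n)$, and Markov's inequality completes the proof. ∎

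***Discussion.*** The explanation of non-overfitting proposed in Ref. [15] does not need linear dynamics. It needs a lower bound on the dissipation and a linear output layer, and Proposition 1 shows that the second ingredient cannot simply be dropped. With both, the FP-energy of the target controls the whole trajectory, up to logarithms and independently of the number of parameters.

Our verification of (FP) relies on heavy-tailed initial weights or on some slow neurons. For Gaussian weights with a common learning rate, Theorem 1 applies only conditionally, and proving (FP) there remains open. The labels are noiseless throughout. The rate in Theorem 3 depends on the dimension, and the widths have not been optimized. We also do not know whether the logarithm in (8) is necessary.
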